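\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{Prescribing the Impact of Ambiguity on Optimal Timing in Homogeneous Stopping Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Increased ambiguity is known to enlarge the stopping region of a timing problem. We show that for general homogeneous payoffs essentially nothing more can be said. Consider two or more independent geometric Brownian motions whose drifts are below the discount rate. Every increasing and right-continuous family of closed cones, the smallest of which is reached with positive probability, is the family of stopping regions of a single measurable homogeneous payoff, simultaneously for all degrees of ambiguity. With two factors the payoff can be chosen upper semicontinuous and of linear growth, and in this class it is determined by the family together with its values on the smallest cone. With three factors this uniqueness can fail, and the value of a continuous payoff can jump as a function of the degree of ambiguity.
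\end{abstract}

\section{Introduction}

When the exercise payoff is held fixed, a larger set of priors lowers the value of waiting and so enlarges the region where stopping is optimal. This argument gives the direction of the change but not its form. In explicitly solved models the change is orderly: there are few exercise boundaries and they move continuously with the degree of ambiguity. One may therefore expect that the structure of these models supports a sharper general statement. The purpose of this study is to determine whether it does.

The multiple priors model of \citet{GS} was formulated in continuous time by \citet{CE}. Its consequences for timing decisions were studied by \citet{NO} and \citet{MW}, and a general martingale theory was developed by \citet{Ri} and \citet{CR}. \citet{Ch} expressed the value of a one-dimensional problem as an envelope of harmonic majorants (see \citet{KM} for more general nonlinear expectations). \citet{ACa}, whose model is our starting point, carried this method over to two geometric Brownian motions and a positively homogeneous payoff, and observed that nature then controls the effective discount rate as well. Their Lemma 2.1 states that ambiguity shrinks the continuation region, and \citet{ACb} record the same inclusion for any two degrees of ambiguity.

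Our question is an inverse one. In the absence of ambiguity, \citet{HK} and \citet{Kl} recover a diffusion from a family of threshold problems with parametrized rewards, and \citet{KS} characterize the regions which can be implemented by a time-dependent transfer. Outside of stopping theory, \citet{RW} realize smooth increasing families of planar domains as Hele-Shaw flows. The closest method is the representation theorem of \citet{BE}, which solves a family of stopping problems through the running extremum of one index process (see also \citet{BF}, and \citet{MaW} and \citet{GL} for nonlinear versions). We borrow the idea of a running extremum from this literature. There the index enters a running reward, whereas here it has to control the set of priors. We are not aware of an earlier characterization of the stopping regions which can arise as this set varies.

We consider $d\geq2$ independent geometric Brownian motions whose drifts are below the discount rate, and measurable homogeneous payoffs of linear growth. Our main finding is that a family $(\Gamma_\kappa)_{\kappa\geq0}$ of closed cones, where $\Gamma_0$ is reached with positive probability, consists of the stopping regions of some payoff at the degrees of ambiguity $\kappa$ if and only if
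$$
\Gamma_\kappa=\bigcap_{\lambda>\kappa}\Gamma_\lambda\quad\text{for all }\kappa\geq0.
$$
The difficulty is that one payoff has to serve a continuum of nonlinear problems. We construct it as a worst case value over priors whose admissible size decreases along the path. The effect of ambiguity on discounting found by \citet{ACa} is what makes waiting strictly preferable outside the prescribed cones.

For two factors we show that the construction produces exactly the upper semicontinuous payoffs, and that the stopping regions identify such a payoff once it is known on $\Gamma_0$. We also show that convexity and monotonicity of the payoff do not restore orderly behavior: after a rescaling of $\kappa$, such payoffs realize the sublevel sets of any non-negative, compactly supported Lipschitz function of the logarithmic price ratio. Finally, an explicit three-factor example shows that identification, continuity of the value in $\kappa$, and optimality of the first entrance into the stopping region can all fail beyond two factors.

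The study is organized as follows. Section 2 presents the model and the necessary condition. Section 3 contains the construction and the two-factor results. Section 4 gives explicit illustrations, including the three-factor example, and Section 5 concludes.

\section{Factor Dynamics and Problem Setting}

Let $d\geq2$ and $\R_+=(0,\infty)$. Let $W$ be the coordinate process on the space $\Omega$ of continuous $\R^d$-valued paths starting from the origin, $\PP$ the Wiener measure, $(\mathcal F_t)$ the natural filtration, and $\mathcal T$ the set of its stopping times. For an initial state $x\in\R_+^d$ the factors are
$$
X_{it}=x_i\exp\left((\mu_i-\tfrac12\sigma_i^2)t+\sigma_iW_{it}\right),\qquad i=1,\dots,d,
$$
where $\sigma_i>0$. We assume throughout that the discount rate $r$ satisfies
\begin{equation}\label{standing}
\delta_i:=r-\mu_i>0,\qquad i=1,\dots,d.
\end{equation}
This is the condition $r>\max_i(\mu_i-\kappa\sigma_i)$ of \citet{ACa}, imposed for all $\kappa\geq0$.

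A density generator is a bounded progressively measurable $\R^d$-valued process $\theta$. It defines a measure $\Q^\theta$ on $\Omega$, with expectation $\E^\theta$, whose density on each $\mathcal F_t$ is
$$
\mathcal M^\theta_t=\exp\left(-\int_0^t\theta_u\,dW_u-\frac12\int_0^t\|\theta_u\|^2du\right).
$$
Under $\Q^\theta$ the process $W_t+\int_0^t\theta_udu$ is a Brownian motion. We write $|\theta_t|=\max_i|\theta_{it}|$ and let $\Theta_\kappa$ be the set of generators with $|\theta|\leq\kappa$. Bounds on generators are understood to hold for all $(t,\omega)$. We use the following standard consequence of the strong Markov property and Bayes' formula. Given $\mathcal F_\rho$, where $\rho\in\mathcal T$, the $\Q^\theta$-law of $W_{\rho+\cdot}-W_\rho$ on $\{\rho<\infty\}$ is generated by the \emph{shifted generator}, which is $\theta_{\rho+\cdot}$ with the path up to $\rho$ frozen.

By a \emph{payoff} we mean a Borel function $F:\R_+^d\to[0,\infty)$ which is positively homogeneous of degree one, bounded by a multiple of $S(x)=x_1+\dots+x_d$, and not identically zero. The timing problem is
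$$
V_\kappa(x)=\sup_{\tau\in\mathcal T}\inf_{\theta\in\Theta_\kappa}J_x(\tau,\theta),\qquad
J_x(\tau,\theta)=\E_x^\theta\left[e^{-r\tau}F(X_\tau)\ind_{\{\tau<\infty\}}\right].
$$
By \eqref{standing}, $e^{-rt}S(X_t)$ is a $\PP$-supermartingale, so $V_\kappa$ is bounded by a multiple of $S$. The stopping region $\Gamma_\kappa=\{V_\kappa=F\}$ and the continuation region $C_\kappa=\{V_\kappa>F\}$ are cones, by which we mean sets invariant under positive scaling. Topological notions are relative to $\R_+^d$.

We need a version of the weak compactness of the set of priors (cf.\ \citet{CE}).

\begin{lemma}\label{compact}
Let $\beta\geq0$ be bounded and progressively measurable, and let $\theta^n$ be generators with $|\theta^n|\leq\beta+1/n$. There exist a generator $\theta$ with $|\theta|\leq\beta$ and a subsequence along which $\E^{\theta^n}[\xi]\to\E^\theta[\xi]$ for all $T<\infty$ and $\xi\in L^2(\mathcal F_T,\PP)$.
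\end{lemma}
\begin{proof}
The processes $Y^n=\mathcal M^{\theta^n}\theta^n$ are bounded in $L^2([0,T]\times\Omega)$ for each $T$. Along a diagonal subsequence they converge weakly in all of these spaces to a progressively measurable $Y$. Stochastic integration is linear and continuous, so $\mathcal M^{\theta^n}=1-\int Y^ndW$ converges weakly to $M=1-\int YdW$, both at each fixed time and in $L^2([0,T]\times\Omega)$. The linear inequalities $\mathcal M^{\theta^n}\geq0$ and $\pm Y^n_i\leq(\beta+1/n)\mathcal M^{\theta^n}$ pass to the limit. Hence $Y=M\theta$ almost everywhere for a generator with $|\theta|\leq\beta$. Then $dM=-M\theta\,dW$, so that $M=\mathcal M^\theta$.
\end{proof}

\begin{lemma}\label{necessary}
For every payoff and every $x$, the map $\kappa\mapsto V_\kappa(x)$ is non-increasing and right-continuous. Consequently,
\begin{equation}\label{nested}
\Gamma_\kappa=\bigcap_{\lambda>\kappa}\Gamma_\lambda\quad\text{for all }\kappa\geq0.
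\end{equation}
\end{lemma}
\begin{proof}
Monotonicity holds because $\Theta_\kappa$ increases with $\kappa$. Fix $\tau\in\mathcal T$ and choose $\theta^n\in\Theta_{\kappa+1/n}$ with $J_x(\tau,\theta^n)\leq V_{\kappa+1/n}(x)+1/n$. Lemma \ref{compact} gives $\theta\in\Theta_\kappa$ such that
$$
\E_x^\theta\left[e^{-r\tau}F(X_\tau)\ind_{\{\tau\leq T\}}\right]\leq\lim_{\lambda\downarrow\kappa}V_\lambda(x)
$$
for all $T$. Letting $T\to\infty$ and taking the supremum over $\tau$ proves right-continuity. Since $V_\lambda\geq F$, \eqref{nested} follows.
\end{proof}

Lemma \ref{necessary} allows us to summarize all the stopping regions in one function, the \emph{index}
$$
k(x)=\inf\{\kappa\geq0:x\in\Gamma_\kappa\}\in[0,\infty]
$$
of the payoff. It is the smallest degree of ambiguity at which immediate exercise is optimal, and $\Gamma_\kappa=\{k\leq\kappa\}$. Our problem is to find out which functions are indices.

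\section{Attainable Timing Policies}

Call a function $k:\R_+^d\to[0,\infty]$ \emph{admissible} if it is lower semicontinuous and homogeneous of degree zero, and if $X$ enters $\{k=0\}$ with positive $\PP$-probability from every initial state. The last condition holds whenever $\{k=0\}$ has an interior point. For $d=2$ it only says that this set is non-empty.

Fix an admissible $k$. Fix also a \emph{base payoff}, that is, a continuous and strictly positive payoff $G$ for which $e^{-rt}G(X_t)$ is a $\PP$-supermartingale from every initial state. One may always take $G=S$. Put
$$
m_t=\min_{0\leq u\leq t}k(X_u),\qquad \tau_\kappa=\inf\{t\geq0:k(X_t)\leq\kappa\},\qquad \xi=e^{-r\tau_0}G(X_{\tau_0})\ind_{\{\tau_0<\infty\}}.
$$
Since the sublevel sets of $k$ are closed, $\tau_\kappa\in\mathcal T$ and $\{m_t\leq\kappa\}=\{\tau_\kappa\leq t\}$. We now allow nature to distort the drift by no more than the lowest value of $k$ visited so far. Let $\Theta_\kappa(x)$ be the set of generators satisfying $|\theta_t|\leq\kappa\wedge m_t$ when $X_0=x$, and define
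\begin{equation}\label{construction}
U_\kappa(x)=\inf_{\theta\in\Theta_\kappa(x)}\E_x^\theta[\xi],\qquad F_{k,G}(x)=\lim_{\kappa\to\infty}U_\kappa(x).
\end{equation}
The limit exists because $U_\kappa$ is non-increasing in $\kappa$. Let $U_\kappa^T$ be defined as $U_\kappa$, with $\xi\ind_{\{\tau_0\leq T\}}$ in place of $\xi$.

\begin{lemma}\label{selection}
(A) The function $U_\kappa^T$ is Borel. For every $\varepsilon>0$ one can choose $\varepsilon$-optimal generators for $U_\kappa^T(x)$ which are jointly measurable in $x$ and $(t,\omega)$.\\
(B) We have $U_\kappa^T\uparrow U_\kappa$ as $T\to\infty$, and the infimum in \eqref{construction} is attained.
\end{lemma}
\begin{proof}
The set $\Theta_\kappa$ is separable for the seminorm of $L^2([0,T]\times\Omega)$, and $\theta\mapsto\mathcal M_T^\theta\in L^2(\PP)$ is continuous on it. Take a dense sequence and truncate each coordinate of each member to $[-m_t,m_t]$. Truncation is a contraction which fixes $\Theta_\kappa(x)$, so we obtain a sequence which is dense in $\Theta_\kappa(x)$ and depends measurably on $x$. Thus $U_\kappa^T$ is a countable infimum of Borel functions. Choosing the first $\varepsilon$-optimal member proves (A).

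For (B), let $\theta^n$ be $1/n$-optimal for $U^n_\kappa(x)$. Lemma \ref{compact} with $\beta=\kappa\wedge m$ gives $\theta\in\Theta_\kappa(x)$ such that $\E_x^\theta[\xi\ind_{\{\tau_0\leq T\}}]\leq\lim_nU_\kappa^n(x)$ for all $T$. Hence $U_\kappa(x)\leq\E_x^\theta[\xi]\leq\lim_nU^n_\kappa(x)\leq U_\kappa(x)$.
\end{proof}

We can now state our main result.

\begin{theorem}[General case]\label{main}
Let $k$ be admissible and let $G$ be a base payoff. Then $F=F_{k,G}$ is a payoff, and $F\leq G$ with equality on $\{k=0\}$. For every $\kappa\geq0$ the following hold.
\begin{itemize}
\item[(A)] The value is $V_\kappa=U_\kappa$.
\item[(B)] The stopping region is $\Gamma_\kappa=\{k\leq\kappa\}$.
\item[(C)] If $\theta^*$ attains the infimum defining $U_\kappa(x)$, then $(\Q^{\theta^*},\tau_\kappa)$ is an equilibrium:
$$
J_x(\tau,\theta^*)\leq J_x(\tau_\kappa,\theta^*)\leq J_x(\tau_\kappa,\theta)\quad\text{for all }\tau\in\mathcal T,\ \theta\in\Theta_\kappa.
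$$
\end{itemize}
Consequently, a family $(\Gamma_\kappa)_{\kappa\geq0}$ of closed cones, with $\Gamma_0$ reached with positive probability from every state, is the family of stopping regions of a payoff if and only if it satisfies \eqref{nested}.
\end{theorem}
\begin{proof}
The function $F$ is Borel by Lemma \ref{selection}. It is homogeneous, because scaling $x$ scales $\xi$ and leaves $m$ unchanged. The choice $\theta=0$ gives $F\leq U_\kappa\leq G$. On $\{k=0\}$ we have $\tau_0=0$ and hence $F=G$. If $k(x)\leq\kappa$, then $m\leq\kappa$, so that $\Theta_\lambda(x)=\Theta_\kappa(x)$ for all $\lambda\geq\kappa$. Therefore
\begin{equation}\label{contact}
U_\kappa=F\quad\text{on }\{k\leq\kappa\}.
\end{equation}

We first show that no stopping time earns more than $U_\kappa(x)$ against $\theta^*$. Let $\tau\in\mathcal T$. Since $m_{\tau+t}\leq\min_{\tau\leq u\leq\tau+t}k(X_u)$, the generator $\theta^*$ shifted at $\tau$ belongs to $\Theta_\kappa(X_\tau)$. On $\{\tau<\tau_0\}$ we thus have
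$$
e^{-r\tau}F(X_\tau)\leq e^{-r\tau}U_\kappa(X_\tau)\leq\E_x^{\theta^*}[\xi\,|\,\mathcal F_\tau].
$$
From time $\tau_0$ onwards $\theta^*$ vanishes. On $\{\tau_0\leq\tau,\ \tau_0<\infty\}$, the inequality $F\leq G$ and the supermartingale property of $e^{-rt}G(X_t)$ therefore give
$$
\E_x^{\theta^*}\left[e^{-r\tau}F(X_\tau)\ind_{\{\tau<\infty\}}\,\big|\,\mathcal F_{\tau_0}\right]\leq\xi.
$$
Integrating over the two events and adding yields
\begin{equation}\label{upper}
J_x(\tau,\theta^*)\leq\E_x^{\theta^*}[\xi]=U_\kappa(x).
\end{equation}

We next show that $\tau_\kappa$ earns at least $U_\kappa(x)$ against every $\theta\in\Theta_\kappa$. Follow $\theta$ before $\tau_\kappa$, and afterwards the $\varepsilon$-optimal generator for $U^T_\kappa(X_{\tau_\kappa})$ given by Lemma \ref{selection}. The combined generator lies in $\Theta_\kappa(x)$, because $m_t>\kappa$ for $t<\tau_\kappa$, while $m_t=\min_{\tau_\kappa\leq u\leq t}k(X_u)$ for $t\geq\tau_\kappa$. As $\tau_0\leq T$ implies $\tau_\kappa\leq T$ and $\tau_0-\tau_\kappa\leq T$, we obtain
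$$
U_\kappa^T(x)\leq\E_x^\theta\left[e^{-r\tau_\kappa}\left(U_\kappa^T(X_{\tau_\kappa})+\varepsilon\right)\ind_{\{\tau_\kappa\leq T\}}\right].
$$
By \eqref{contact}, $U_\kappa^T(X_{\tau_\kappa})\leq F(X_{\tau_\kappa})$. Letting $\varepsilon\to0$ and then $T\to\infty$ gives $U_\kappa(x)\leq J_x(\tau_\kappa,\theta)$. Together with \eqref{upper} this proves (A) and (C).

For (B) it remains to show that $U_\kappa(x)>F(x)$ when $k(x)>\kappa$. Choose $\lambda\in(\kappa,k(x))$, put $\gamma=(\lambda-\kappa)\min_i\sigma_i$ and $\nu=(\gamma/\sigma_1,\dots,\gamma/\sigma_d)$, and define the non-anticipating map $\Phi:\Omega\to\Omega$ by
$$
\Phi(\omega)_t=\omega_t+(t\wedge\tau_\lambda(\omega))\,\nu.
$$
Then $X_t\circ\Phi=e^{\gamma(t\wedge\tau_\lambda)}X_t$. By homogeneity, $\Phi$ leaves $m$, $\tau_\lambda$ and $\tau_0$ unchanged, and $\xi=(e^{-\gamma\tau_\lambda}\xi)\circ\Phi$. The generator
$$
\hat\theta_t=\theta^*_t\circ\Phi+\nu\ind_{\{t<\tau_\lambda\}}
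$$
satisfies $|\hat\theta_t|\leq\lambda<m_t$ before $\tau_\lambda$ and $|\hat\theta_t|\leq\kappa\wedge m_t$ afterwards, so it belongs to $\Theta_\lambda(x)$. Under $\Q^{\hat\theta}$ the process
$$
\Phi_t+\int_0^t\theta^*_u(\Phi)\,du=W_t+\int_0^t\hat\theta_u\,du
$$
is a Brownian motion. By uniqueness in law for equations with bounded drift, the law of $\Phi$ under $\Q^{\hat\theta}$ is $\Q^{\theta^*}$. Hence
\begin{equation}\label{discount}
F(x)\leq U_\lambda(x)\leq\E_x^{\hat\theta}[\xi]=\E_x^{\theta^*}\left[e^{-\gamma\tau_\lambda}\xi\right]<\E_x^{\theta^*}[\xi]=U_\kappa(x).
\end{equation}
The strict inequality holds because $\tau_\lambda>0$, while $\xi$ is integrable and is positive with positive $\Q^{\theta^*}$-probability. This proves (B).

Finally, \eqref{nested} is necessary by Lemma \ref{necessary}. If a family as in the last assertion satisfies \eqref{nested}, then $k(x)=\inf\{\kappa:x\in\Gamma_\kappa\}$ has the sublevel sets $\Gamma_\kappa$. It is therefore admissible, and (B) applies.
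\end{proof}

Theorem \ref{main} shows that, within the class of payoffs considered, the inclusion in Lemma 2.1 of \citet{ACa} cannot be supplemented by a general statement on the speed at which the continuation region shrinks, on its connectedness, or on the regularity of its boundary. Inequality \eqref{discount} displays the role of homogeneity. Nature can spend any additional ambiguity on lowering the growth rates of all factors equally, which acts as an increase of the discount rate.

We now turn to the original model, $d=2$, and ask whether other payoffs generate the same regions. For the rest of this section we write
$$
s=\log(x_1/x_2),\qquad Z_t=\log(X_{1t}/X_{2t}),\qquad F(x)=x_2f(s),\qquad V_\kappa(x)=x_2v_\kappa(s),
$$
and we identify cones with subsets of $\R$. Let $\alpha=(\sigma_1^2+\sigma_2^2)/2$. For $h\in C^2$, It\^o's formula shows that the drift of $N_t=e^{-rt}X_{2t}h(Z_t)$ under $\Q^\theta$, $\theta\in\Theta_\kappa$, is at least $e^{-rt}X_{2t}\mathcal L_\kappa h(Z_t)$, where
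$$
\mathcal L_\kappa h=\alpha(h''-h')-\delta_1h'-\delta_2(h-h')-\kappa\left(\sigma_1|h'|+\sigma_2|h-h'|\right).
$$
Equality holds for $\theta_t=\kappa(\sgn h',\sgn(h-h'))(Z_t)$. For positive $h$ we call $p=h'/h$ the \emph{elasticity} of $h$. In terms of it, $\mathcal L_\kappa h=0$ reads
\begin{equation}\label{riccati}
\alpha p'=-q_\kappa(p),\qquad q_\kappa(p)=\alpha p(p-1)-\delta_1p-\delta_2(1-p)-\kappa\left(\sigma_1|p|+\sigma_2|1-p|\right).
\end{equation}
The function $q_\kappa$ is negative on $[0,1]$ and is a convex quadratic on each side of this interval. It thus has exactly two roots, $\varphi_\kappa<0$ and $\psi_\kappa>1$. They are simple, locally Lipschitz in $\kappa$, and move strictly outwards as $\kappa$ increases.

Let $\mathcal H_\kappa$ be the set of positive solutions of $\mathcal L_\kappa h=0$ on $\R$ with elasticity in $[\varphi_\kappa,\psi_\kappa]$. The elasticity of such a solution either equals one of the roots or increases from $\varphi_\kappa$ at $-\infty$ to $\psi_\kappa$ at $+\infty$. These solutions are the multiples of the functions $h_c$ of \citet{ACa}. The next two lemmas are essentially the solution method of that paper (Theorems 3.5--3.7 and Remark 3.8) and of \citet{Ch}. We include proofs because we need them without the drift conditions imposed there in the one-sided cases.

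\begin{lemma}\label{verification}
Let $F$ be a payoff, $h\in\mathcal H_\kappa$, and $a\leq s\leq b$.\\
(A) If $h\geq f$, then $h\geq v_\kappa$.\\
(B) The value $v_\kappa(s)$ is at least as large as each of
$$
\left(\frac{f(a)}{h(a)}\wedge\frac{f(b)}{h(b)}\right)h(s),\qquad f(b)e^{\psi_\kappa(s-b)},\qquad f(a)e^{\varphi_\kappa(s-a)}.
$$
\end{lemma}
\begin{proof}
Under the minimizing generator $N$ is a positive local martingale, which proves (A).

For (B), let $a<s<b$ and let $h\geq0$ be any solution of $\mathcal L_\kappa h=0$ on $[a,b]$ which is positive at one or both endpoints. Let $\tau$ be the first time at which $Z$ hits an endpoint where $h>0$, and let $\rho$ be the exit time from $(a,b)$. For $\theta\in\Theta_\kappa$ the process $N_{t\wedge\rho}$ is a submartingale, so
\begin{equation}\label{sub}
N_0\leq\E_x^\theta[N_\tau\ind_{\{\tau<\infty\}}]+\E_x^\theta[N_T\ind_{\{\rho>T\}}].
\end{equation}
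Consider the event that during $[T,T+1]$ the increment $Z-Z_T$ visits both $b-a$ and $a-b$, while $e^{-rt}X_{2t}$ stays above half of its value at $T$. Under $\PP$ it is independent of $\mathcal F_T$ and has a probability $\pi_0>0$ which does not depend on $T$. By the Cauchy--Schwarz inequality its conditional $\Q^\theta$-probability is at least $\pi_0^2e^{-2\kappa^2}$. Hence, with $c$ independent of $T$,
$$
\E_x^\theta[N_T\ind_{\{\rho>T\}}]\leq c\,\E_x^\theta[N_\tau\ind_{\{T<\tau\leq T+1\}}].
$$
If the first expectation in \eqref{sub} is finite, the second one therefore tends to zero. In either case $N_0\leq\E_x^\theta[N_\tau\ind_{\{\tau<\infty\}}]$.

For $h\in\mathcal H_\kappa$ this gives the first bound. Next let $\hat h$ solve $\mathcal L_\kappa\hat h=0$ with $\hat h(0)=0$ and $\hat h'(0)=1$. By \eqref{riccati}, its elasticity on $(0,\infty)$ decreases from $+\infty$ to the largest root $\psi_\kappa$ of $q_\kappa$. The choice $h=\hat h(\cdot-a)$ gives $v_\kappa(s)\geq f(b)\hat h(s-a)/\hat h(b-a)$, and the second bound follows as $a\to-\infty$. The third is symmetric. The remaining endpoint cases follow from $v_\kappa\geq f$.
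\end{proof}

\begin{lemma}\label{structure}
(A) For every payoff, $v_\kappa(s)=\min\{h(s):h\in\mathcal H_\kappa,\ h\geq f\}$. In particular, $v_\kappa$ is positive and $\log v_\kappa$ is Lipschitz.\\
(B) If $f$ is upper semicontinuous, then $\Gamma_\kappa$ is closed and non-empty, and on each component of $C_\kappa$ the value coincides with a member of $\mathcal H_\kappa$. Its elasticity is $\psi_\kappa$ if the component is unbounded from below and $\varphi_\kappa$ if it is unbounded from above. Moreover, $v_\kappa\downarrow f$ as $\kappa\to\infty$.
\end{lemma}
\begin{proof}
Fix $s_0$. For $p\in[\varphi_\kappa,\psi_\kappa]$ let $h_{\kappa,p}\in\mathcal H_\kappa$ have value $1$ and elasticity $p$ at $s_0$, and put
$$
\Pi_+(p)=\sup_{s\geq s_0}\frac{f(s)}{h_{\kappa,p}(s)},\qquad \Pi_-(p)=\sup_{s\leq s_0}\frac{f(s)}{h_{\kappa,p}(s)}.
$$
Since $f(s)=O(1+e^s)$, the ratio tends to zero at $+\infty$, locally uniformly in $p>\varphi_\kappa$. So $\Pi_+$ is finite and continuous on $(\varphi_\kappa,\psi_\kappa]$. Being non-increasing and lower semicontinuous, it is continuous at $\varphi_\kappa$ as a map into $[0,\infty]$. The symmetric statements hold for $\Pi_-$.

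Choose $p=\psi_\kappa$ if $\Pi_+(\psi_\kappa)\geq\Pi_-(\psi_\kappa)$, and otherwise $p=\varphi_\kappa$ if $\Pi_-(\varphi_\kappa)\geq\Pi_+(\varphi_\kappa)$. If neither holds, choose an interior $p$ with $\Pi_+(p)=\Pi_-(p)$. Then $h=(\Pi_+(p)\vee\Pi_-(p))h_{\kappa,p}$ majorizes $f$, and in each case Lemma \ref{verification} gives $v_\kappa(s_0)=h(s_0)$. This proves (A).

If $f$ is upper semicontinuous, then $\Gamma_\kappa$ is closed and the relevant suprema are attained. Thus $h$ touches $f$ at some $b\geq s_0$ in the first case, at some $a\leq s_0$ in the second, and at two such points in the third. Lemma \ref{verification} gives $v_\kappa=h$ on $(-\infty,b]$, $[a,\infty)$, or $[a,b]$, respectively, and the touching points lie in $\Gamma_\kappa$. This proves the claims on $\Gamma_\kappa$ and $C_\kappa$.

Finally, $q_\kappa$ decreases with $\kappa$ and $q_\kappa\leq q_0-\kappa\min_i\sigma_i$. By \eqref{riccati}, the functions $h_{\kappa,0}\geq1$ therefore increase with $\kappa$ and tend to infinity, uniformly outside any neighborhood of $s_0$. Since $f/h_{0,0}$ vanishes at $\pm\infty$, upper semicontinuity gives $v_\kappa(s_0)\leq\sup f/h_{\kappa,0}\to f(s_0)$.
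\end{proof}

The next lemma shows that a small increase in ambiguity has only a second order effect on the value near an exercise boundary.

\begin{lemma}\label{sensitivity}
Let $F$ be an upper semicontinuous payoff, $0\leq\kappa<\lambda\leq K$, and let $s$ lie in a component $(a,b)$ of $C_\kappa$ which is either a half-line or has length at most $\ell$. There is a constant $c$, depending only on $K$, $\ell$ and the parameters of the model, such that
\begin{equation}\label{second}
0\leq\log v_\kappa(s)-\log v_\lambda(s)\leq c(\lambda-\kappa)\min(s-a,b-s).
\end{equation}
If the component is bounded and $h\in\mathcal H_\lambda$ satisfies $h\geq f$ and $h(s)=v_\lambda(s)$, then the elasticities of $v_\kappa$ and $h$ differ by at most $c(\lambda-\kappa)$ on $(a,b)$.
\end{lemma}
\begin{proof}
If $a=-\infty$, then $v_\kappa(s)=f(b)e^{\psi_\kappa(s-b)}$ and $v_\lambda(s)\geq f(b)e^{\psi_\lambda(s-b)}$, which gives \eqref{second}. The case $b=\infty$ is symmetric.

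In the bounded case, a function $h$ as stated exists by Lemma \ref{structure}. The difference $y=\log v_\kappa-\log h$ is non-positive at $a$ and $b$ and non-negative at $s$, so $y'$ vanishes somewhere in $(a,b)$. Both elasticities lie in $[\varphi_K,\psi_K]$, so \eqref{riccati} yields $|y''|\leq c_1(|y'|+\lambda-\kappa)$ with $c_1$ depending only on $K$ and the model. Gronwall's inequality gives $|y'|\leq(\lambda-\kappa)e^{c_1\ell}$. Integrating from the nearer endpoint proves \eqref{second}.
\end{proof}

\begin{theorem}[Two-factor case]\label{unique}
Let $d=2$.
\begin{itemize}
\item[(A)] For every admissible $k$ and base payoff $G$, the payoff $F_{k,G}$ is upper semicontinuous. It is locally Lipschitz wherever $k$ is locally bounded.
\item[(B)] Two upper semicontinuous payoffs which have the same index and agree on $\Gamma_0$ are identical.
\item[(C)] Every upper semicontinuous payoff has an admissible index $k$ and equals $F_{k,V_0}$.
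\end{itemize}
\end{theorem}
\begin{proof}
By Theorem \ref{main}, $F_{k,G}=\inf_\kappa V_\kappa$ and $F_{k,G}=V_\kappa$ on $\{k\leq\kappa\}$. So (A) follows from Lemma \ref{structure}. That lemma also shows that an upper semicontinuous payoff has an admissible index and that $V_0$ is a base payoff, since $e^{-rt}V_0(X_t)$ is an infimum of supermartingales. Hence (C) follows from (A), (B) and Theorem \ref{main}.

To prove (B), let $w^1_\kappa,w^2_\kappa$ be the functions $\log v_\kappa$ of the two payoffs and put $D_\kappa=w^1_\kappa-w^2_\kappa$. Fix $s_0$. By Lemma \ref{structure} it suffices to show that $D_\kappa(s_0)=0$ for all $\kappa$. Let $I_\kappa$ be the closure of the component of $C_\kappa$ containing $s_0$, or $\{s_0\}$ if $s_0\in\Gamma_\kappa$. These intervals decrease with $\kappa$. We denote their endpoints by $a_\kappa\leq b_\kappa$. Two solutions of \eqref{riccati} cannot cross, so $D_\kappa$ is monotone on $I_\kappa$, and it is constant there if $I_\kappa$ is a half-line. Thus the range $R_\kappa=D_\kappa(I_\kappa)$ is the convex hull of the values at the finite endpoints. In particular, $R_0=\{0\}$.

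\emph{Step 1.} Let $\kappa<\lambda$, and assume that $I_\kappa$ and $I_\lambda$ are both bounded or both unbounded. By \eqref{second}, at each finite endpoint $u$ of $I_\lambda$,
\begin{equation}\label{step}
|D_\lambda(u)-D_\kappa(u)|\leq c(\lambda-\kappa)\,|I_\kappa\setminus I_\lambda|,
\end{equation}
where $|\cdot|$ on the right denotes length. So $R_\lambda$ lies within this distance of $R_\kappa$. Apply this along a partition of $[\kappa,\lambda]$. The same $c$ serves for all the steps, and the errors add up to at most $c\,|I_\kappa\setminus I_\lambda|$ times the mesh. Hence $R_\lambda\subseteq R_\kappa$. This finishes the proof if $I_0$ is bounded or if all $I_\kappa$ are unbounded.

\emph{Step 2.} In the remaining case we may assume, after exchanging the factors if necessary, that $a_0=-\infty$ and that $\bar\kappa=\inf\{\kappa:a_\kappa>-\infty\}$ is finite. Step 1 gives $R_\kappa=\{0\}$ for $\kappa<\bar\kappa$. Letting $\kappa\uparrow\bar\kappa$ in \eqref{second}, with $\lambda=\bar\kappa$, gives $R_{\bar\kappa}=\{0\}$, which is already known if $\bar\kappa=0$. If $a_{\bar\kappa}$ is finite, Step 1 again finishes the proof.

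Suppose then that $a_{\bar\kappa}=-\infty$. By \eqref{nested} and the closedness of the stopping regions, $a_\kappa\to-\infty$ as $\kappa\downarrow\bar\kappa$. We show below that $R_K$ is a single point for every $K>\bar\kappa$. By Step 1 this point does not depend on $K$. It is then zero, because $D_K(s_0)\to D_{\bar\kappa}(s_0)$ as $K\downarrow\bar\kappa$ by Lemma \ref{necessary}.

\emph{Step 3.} Fix $K>\bar\kappa$. Take $\kappa\in(\bar\kappa,K)$ and a partition $\kappa=\kappa_0<\dots<\kappa_n=K$. Write $a^j=a_{\kappa_j}$ and $L=a_K-a_\kappa$, and let $p_j^1,p_j^2$ be the elasticities of the two values on $I_{\kappa_j}$. The constants $c_1,c_2,c_3$ below depend neither on $\kappa$ nor on the partition. On $[a^j,s_0]$ define
$$
E_j(s)=|D_{\kappa_j}(s)-D_{\kappa_j}(b_{\kappa_j})|,\qquad H_j(s)=\max_{i=1,2}\left(w^i_{\kappa_j}(s)-w^i_{\kappa_j}(s_0)\right).
$$
Since the elasticities do not cross, $E_j'=-|p_j^1-p_j^2|$ and $H_j'=p_j^1\wedge p_j^2$. The length of $R_K$ is $E_n(a^n)$.

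The values decrease with ambiguity, so
$$
H_j(a^{j+1})-H_{j+1}(a^{j+1})\geq-\sum_{i=1,2}\left(w^i_{\kappa_j}(s_0)-w^i_{\kappa_{j+1}}(s_0)\right),
$$
and the right-hand sides telescope. The number $H_n(a^n)$ is fixed. The number $H_0(a^0)$ is bounded from above, because $w^i_\kappa\leq w^i_0$ is bounded from above on $(-\infty,s_0]$ and $w^i_\kappa(s_0)\geq w^i_K(s_0)$. Therefore
$$
\sum_{j<n}\int_{a^j}^{a^{j+1}}p_j^1\wedge p_j^2\,ds\geq-c_1.
$$
Put $\eta=-\varphi_0/2$, and let $A$ be the set of those $s\in[a^j,a^{j+1})$, $j<n$, at which $p_j^1\wedge p_j^2\geq-\eta$. As the elasticities are at most $\psi_K$, we get $|A|\geq(\eta L-c_1)/(\eta+\psi_K)$.

Let $s\in A\cap[a^j,a^{j+1})$, and extend $p_j^1,p_j^2$ to $[s,\infty)$ as solutions of \eqref{riccati}. A change of variables in $\int_s^\infty(\psi_{\kappa_j}-p_j^i)\,du$ gives
$$
E_j(s)\leq\int_s^\infty|p_j^1-p_j^2|\,du=\left|\int_{p_j^1(s)}^{p_j^2(s)}\frac{\alpha(\psi_{\kappa_j}-p)}{|q_{\kappa_j}(p)|}\,dp\right|\leq c_2\,|p_j^1(s)-p_j^2(s)|.
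$$
Here the integrand is uniformly bounded: on $[-\eta,1]$ because $q_{\kappa_j}\leq q_0<0$, and on $[1,\psi_{\kappa_j})$ by the convexity of $q_{\kappa_j}$. Thus $E_j'\leq-E_j/c_2$ on $A$, and $E_j'\leq0$ elsewhere.

By \eqref{step} and the monotonicity of $D_{\kappa_j}$, we have $E_{j+1}(a^{j+1})\leq E_j(a^{j+1})+\varepsilon_j$, where for fixed $\kappa$ the sum of the $\varepsilon_j\geq0$ tends to zero with the mesh. Bounded elasticities also give $E_0(a^0)\leq c_3(1+L)$. Combining these estimates and refining the partition, we find that
$$
|R_K|\leq c_3(1+L)\exp\left(-\frac{\eta L-c_1}{c_2(\eta+\psi_K)}\right).
$$
As $\kappa\downarrow\bar\kappa$ we have $L\to\infty$, so $R_K$ is a single point.
\end{proof}

Theorem \ref{unique} shows that with two factors the freedom found in Theorem \ref{main} is all the freedom there is. If $\Gamma_0$ is a single ray, for example, the response to ambiguity determines an upper semicontinuous payoff up to a constant factor. It then also determines how the stopping region responds to every other parameter of the model.

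One might suspect that irregular responses require irregular payoffs. The next result shows that they occur for smooth payoffs with the convexity and monotonicity of an exchange option. For such payoffs the worst case generator is constant, by Lemma 3.1 of \citet{ACa}.

\begin{theorem}[Convex case]\label{convex}
Let $d=2$, and let $\chi:\R\to[0,\infty)$ be Lipschitz with compact support. For every sufficiently small $\varepsilon>0$, the function $k=\varepsilon\chi$ is the index of a payoff which is continuously differentiable, convex, non-decreasing in $x_1$, and non-increasing in $x_2$.
\end{theorem}
\begin{proof}
Let $\chi$ be supported in $(-\ell,\ell)$, and let $G(x)=x_2g(s)$ with
$$
g(s)=\begin{cases}e^{\psi_0(s-\ell)},&s\leq\ell,\\ \psi_0e^{s-\ell}-(\psi_0-1),&s\geq\ell.\end{cases}
$$
This is the unambiguous value of an exchange option (cf.\ \citet{MS}). It is a base payoff, since $g$ is $C^1$ and piecewise $C^2$ with $\mathcal L_0g\leq0$. Let $F=F_{k,G}$. Then $f=g$ on $\{k=0\}$ and $v_0\leq g$. Applying Lemma \ref{verification}(B) on the components of $C_0$ shows that $v_0=g$.

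For $s\leq\ell$ define $P(s)=\psi_0$ if $k(s)=0$. Otherwise let $P(s)$ be the elasticity at $s$ of a function $h\in\mathcal H_{k(s)}$ with $h\geq f$ and $h(s)=f(s)$, which exists because $s\in\Gamma_{k(s)}$. Let $p_\kappa$ be the elasticity of $v_\kappa$ on $C_\kappa$. In what follows, $c$ denotes constants independent of $\varepsilon\leq1$. Lemma \ref{sensitivity} gives
\begin{equation}\label{slopes}
|P(s)-p_\kappa(s)|\leq c\,(k(s)-\kappa)\quad\text{for }\kappa<k(s).
\end{equation}
The choice $\kappa=0$ yields $|P-\psi_0|\leq ck$. Hence $|p_\kappa-\psi_0|\leq c\varepsilon$ on $C_\kappa$. As $C_\kappa$ is empty unless $\kappa<\varepsilon\max\chi$, equation \eqref{riccati} gives $|p_\kappa'|\leq c\varepsilon$ on $C_\kappa$.

Let $s<t\leq\ell$. If $k>0$ on $[s,t]$, apply \eqref{slopes} at $s$ and $t$ and let $\kappa$ increase to $\min_{[s,t]}k$. This gives $|P(t)-P(s)|\leq c\varepsilon(t-s)$. If $k$ vanishes somewhere in $[s,t]$, the same bound follows from $|P-\psi_0|\leq ck$.

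The function $\log f=\log v_{\max k}$ is Lipschitz. At every $s<\ell$ it is touched from above by a differentiable function with derivative $P(s)$. Hence $(\log f)'=P$ almost everywhere on $(-\infty,\ell)$, and then everywhere, since $P$ is continuous. As $\psi_0>1$, for small $\varepsilon$ we obtain
$$
f'\geq f>0\quad\text{and}\quad f''-f'=(P'+P(P-1))f\geq0\quad\text{almost everywhere}.
$$
Outside the support of $\chi$ we have $f=g$, which also satisfies $f'\geq f>0$ and $f''\geq f'$. These inequalities are the asserted monotonicity and convexity of $x_2f(\log(x_1/x_2))$.
\end{proof}

\section{Explicit Illustrations}

\subsection{Option with a Prescribed Threshold}

For one-sided policies a payoff can be written in closed form. Let $d=2$, let $b:[0,\infty)\to\R$ be any non-increasing right-continuous function, and put $k(s)=\inf\{\kappa:b(\kappa)\leq s\}$. With the convention $\psi_\infty=\infty$, define
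$$
f(s)=\begin{cases}\exp\left(-\int_s^{b(0)}\psi_{k(u)}\,du\right),&s\leq b(0),\\ e^{s-b(0)},&s\geq b(0).\end{cases}
$$
We claim that $\Gamma_\kappa=[b(\kappa),\infty)$ for all $\kappa$. The function $\log f$ is concave, and at $s\geq b(\kappa)$ its right derivative $p$ lies in $[1,\psi_\kappa]$. The member of $\mathcal H_\kappa$ with value $f(s)$ and elasticity $p$ at $s$ is log-convex, so it majorizes $f$, and $s\in\Gamma_\kappa$ by Lemma \ref{verification}. If $s<b(\kappa)$, then $k>\kappa$ on $[s,b(\kappa))$, and the same lemma gives
$$
f(s)<f(b(\kappa))e^{\psi_\kappa(s-b(\kappa))}\leq v_\kappa(s).
$$
The exercise threshold may thus stay constant over a long range of $\kappa$, jump on a dense set, or be a singular function. The choice $e^{b(\kappa)}=\psi_\kappa/(\psi_\kappa-1)$ returns, for $s\leq b(0)$, a multiple of the exchange payoff $(e^s-1)^+$. This one-sided case rests on a convex duality of the kind used by \citet{HK}.

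\subsection{Option with a Fragmenting Continuation Region}

Let $d=2$ and let $B\subseteq[-1,1]$ be any closed set containing $\pm1$. Put $\chi(s)=1+\operatorname{dist}(s,B)$ for $|s|\leq1$ and $\chi(s)=(2-|s|)^+$ otherwise. For small $\varepsilon$, Theorem \ref{convex} gives a convex, monotone and continuously differentiable payoff with
$$
C_\kappa=\{|s|<2-\kappa/\varepsilon\}\quad\text{for }\kappa<\varepsilon,\qquad C_\varepsilon=[-1,1]\setminus B.
$$
For $\kappa<\varepsilon$ the decision maker follows an ordinary two-boundary policy. If $B$ is a Cantor set, the continuation region breaks up into infinitely many cones at $\kappa=\varepsilon$. The regions observed at lower degrees of ambiguity carry no information about $B$.

\subsection{Three-factor Minimum Option}

We finally show that the two-factor results do not extend to three factors. Let $d=3$, $\sigma_1=\sigma_2=\sigma_3=1$, and $(\delta_1,\delta_2,\delta_3)=(1,1,42)$. Put $s=\log(x_1^2/(x_2x_3))$, define $Z_t$ accordingly, and consider the continuous payoffs
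$$
F_\beta(x)=x_2\min(1,e^{\beta s}),\qquad\beta>0.
$$
The minimal drift of $e^{-rt}X_{2t}h(Z_t)$ is now given by
$$
\mathcal L_\kappa h=3h''+40h'-h-\kappa\left(3|h'|+|h-h'|\right),
$$
and the elasticity of a positive solution satisfies $3p'=-q_\kappa(p)$ with
$$
q_\kappa(p)=3p^2+40p-1-\kappa\left(3|p|+|1-p|\right).
$$
We use two bounds. First, if $q_\kappa(p)\leq0$, then $e^{-rt}X_{2t}e^{pZ_t}$ is a supermartingale under a constant generator in $\Theta_\kappa$. If in addition $0\leq p\leq\beta$, then $F_\beta\leq x_2e^{ps}$ and so $V_\kappa\leq x_2e^{ps}$. Second, the proof of Lemma \ref{verification}(B) applies without change and gives $V_\kappa\geq x_2e^{\psi_\kappa s}$ for $s\leq0$, where $\psi_\kappa$ is the largest root of $q_\kappa$.

The largest root is now discontinuous in $\kappa$. Indeed,
$$
q_{13}(p)=\begin{cases}3p^2+14p-14,&0\leq p\leq1,\\ 3(p-2)^2,&p\geq1,\end{cases}
$$
has the positive roots $\beta^*=(\sqrt{91}-7)/3\approx0.846$ and $2$. For $\kappa<13$ we have $q_\kappa>q_{13}\geq0$ on $[\beta^*,\infty)$ and $q_\kappa(0)<0$. Thus $0<\psi_\kappa<\beta^*$, and $\psi_\kappa\uparrow\beta^*$ as $\kappa\uparrow13$. For both $\beta=\beta^*$ and $\beta=2$ the two bounds give
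$$
V_\kappa(x)=\begin{cases}x_2\min(1,e^{\psi_\kappa s}),&\kappa<13,\\ F_\beta(x),&\kappa\geq13.\end{cases}
$$
The distinct payoffs $F_{\beta^*}$ and $F_2$ therefore have the same index $13\cdot\ind_{\{s<0\}}$ and agree on $\Gamma_0$. Hence Theorem \ref{unique}(B) fails for $d=3$. Moreover, at every state with $s<0$ the value of $F_2$ jumps from $x_2e^{\beta^*s}$ to $x_2e^{2s}$ at $\kappa=13$. With two factors, \eqref{second} excludes such jumps for all upper semicontinuous payoffs.

The same model shows that knowing the stopping region need not solve the problem. Take $F_1(x)=\min(x_2,x_1^2/x_3)$ and $13\leq\kappa<14$, so that $q_\kappa(1)=42-3\kappa>0$ and $q_\kappa(2)=91-7\kappa\leq0$. Let $s<0$, and let $\rho$ be the first time at which $Z$ hits zero. For every $\theta\in\Theta_\kappa$, It\^o's formula gives
$$
J_x(\rho\wedge1,\theta)\geq F_1(x)+q_\kappa(1)\,\E_x^\theta\left[\int_0^{\rho\wedge1}e^{-rt}F_1(X_t)\,dt\right].
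$$
The infimum of the last expectation is attained by Lemma \ref{compact}, and is therefore positive. Since also $V_\kappa\leq x_2$, we have $\Gamma_\kappa=\{s\geq0\}$. However, $q_\kappa(2)\leq0$ implies that
$$
\inf_{\theta\in\Theta_\kappa}J_x(\rho,\theta)\leq x_2e^{2s}<F_1(x).
$$
Waiting for the first entrance into the stopping region is thus strictly worse than exercising at once. The first entrance rule in Remark 3.8 of \citet{ACa} consequently does not extend to three factors under \eqref{standing}, and the equilibrium in Theorem \ref{main}(C) is a property of the construction rather than a general fact.

After a change of the time unit, the parameters of this example are $\sigma_i=5\%$ and $(\delta_1,\delta_2,\delta_3)=(0.25\%,0.25\%,10.5\%)$, and the jump occurs at $\kappa=0.65$.

\section{Conclusions}

We characterized the ways in which the stopping region of a homogeneous payoff can respond to ambiguity, when the factors are independent geometric Brownian motions with drifts below the discount rate. For families of closed cones whose smallest member can be reached, monotonicity and right-continuity are the only restrictions, in every dimension. With two factors the response, together with the payoff on the unambiguous stopping region, identifies an upper semicontinuous payoff of linear growth. With three factors this can fail.

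Two questions remain open. For $d\geq3$ we have only shown that the constructed payoff is measurable, and it would be useful to know which indices admit a continuous one. Theorem \ref{convex} gives a sufficient condition for realization by a convex payoff with two factors, and an exact description of the indices of convex payoffs is still missing.

\begin{thebibliography}{99}

\bibitem[Alvarez and Christensen(2019a)]{ACa}
Alvarez E., L.~H.~R. and Christensen, S. (2019a). A solvable two-dimensional optimal stopping problem in the presence of ambiguity. arXiv:1905.05429.

\bibitem[Alvarez and Christensen(2019b)]{ACb}
Alvarez E., L.~H.~R. and Christensen, S. (2019b). A class of solvable multidimensional stopping problems in the presence of Knightian uncertainty. arXiv:1907.04046.

\bibitem[Bank and El Karoui(2004)]{BE}
Bank, P. and El Karoui, N. (2004). A stochastic representation theorem with applications to optimization and obstacle problems. \emph{Annals of Probability}, 32:1030--1067.

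\bibitem[Bank and F\"ollmer(2003)]{BF}
Bank, P. and F\"ollmer, H. (2003). American options, multi-armed bandits, and optimal consumption plans: a unifying view. In \emph{Paris-Princeton Lectures on Mathematical Finance 2002}, 1--42. Springer.

\bibitem[Chen and Epstein(2002)]{CE}
Chen, Z. and Epstein, L. (2002). Ambiguity, risk, and asset returns in continuous time. \emph{Econometrica}, 70:1403--1443.

\bibitem[Cheng and Riedel(2013)]{CR}
Cheng, X. and Riedel, F. (2013). Optimal stopping under ambiguity in continuous time. \emph{Mathematics and Financial Economics}, 7:29--68.

\bibitem[Christensen(2013)]{Ch}
Christensen, S. (2013). Optimal decision under ambiguity for diffusion processes. \emph{Mathematical Methods of Operations Research}, 77:207--226.

\bibitem[Gilboa and Schmeidler(1989)]{GS}
Gilboa, I. and Schmeidler, D. (1989). Maxmin expected utility with non-unique prior. \emph{Journal of Mathematical Economics}, 18:141--153.

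\bibitem[Grigorova and Li(2022)]{GL}
Grigorova, M. and Li, H. (2022). Stochastic representation under $g$-expectation and applications: the discrete time case. arXiv:2201.07930.

\bibitem[Hobson and Klimmek(2010)]{HK}
Hobson, D. and Klimmek, M. (2010). Constructing time-homogeneous generalised diffusions consistent with optimal stopping values. arXiv:1005.0160.

\bibitem[Klimmek(2014)]{Kl}
Klimmek, M. (2014). Parameter dependent optimal thresholds, indifference levels and inverse optimal stopping problems. \emph{Journal of Applied Probability}, 51:492--511.

\bibitem[Kosmala and Moriarty(2023)]{KM}
Kosmala, T. and Moriarty, J. (2023). Optimal stopping with nonlinear expectation: geometric and algorithmic solutions. arXiv:2306.17623.

\bibitem[Kruse and Strack(2019)]{KS}
Kruse, T. and Strack, P. (2019). An inverse optimal stopping problem for diffusion processes. \emph{Mathematics of Operations Research}, 44:423--439.

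\bibitem[Ma and Wang(2009)]{MaW}
Ma, J. and Wang, Y. (2009). On variant reflected backward SDEs, with applications. \emph{Journal of Applied Mathematics and Stochastic Analysis}, Article ID 854768.

\bibitem[McDonald and Siegel(1986)]{MS}
McDonald, R. and Siegel, D. (1986). The value of waiting to invest. \emph{Quarterly Journal of Economics}, 101:707--727.

\bibitem[Miao and Wang(2011)]{MW}
Miao, J. and Wang, N. (2011). Risk, uncertainty, and option exercise. \emph{Journal of Economic Dynamics and Control}, 35:442--461.

\bibitem[Nishimura and Ozaki(2004)]{NO}
Nishimura, K.~G. and Ozaki, H. (2004). Search and Knightian uncertainty. \emph{Journal of Economic Theory}, 119:299--333.

\bibitem[Riedel(2009)]{Ri}
Riedel, F. (2009). Optimal stopping with multiple priors. \emph{Econometrica}, 77:857--908.

\bibitem[Ross and Witt Nystr\"om(2015)]{RW}
Ross, J. and Witt Nystr\"om, D. (2015). Applications of the duality between the complex Monge-Amp\`ere equation and the Hele-Shaw flow. arXiv:1509.02665.

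\end{thebibliography}

\end{document}
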